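# Tight bounds on the number of linear systems needed to approximate the John Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Cousins, Lee and Yang compute the weights of a $(1+\epsilon)$-approximate John Ellipsoid of a symmetric polytope $\{x:\|Ax\|_\infty\le1\}$, $A\in\mathbb R^{m\times n}$, with failure probability $\delta$, by solving $O(\epsilon^{-2}\log(m/\delta))$ linear systems $A^\top WAx=b$. We prove a matching lower bound. For $m\ge2n$, large $n$, small $\epsilon$ and $\delta\le1/3$, every randomized algorithm that sees a real matrix $A$ only through such solves and matrix-vector products needs $\Omega(\min\{n,\epsilon^{-2}\log(m/\delta)\})$ of them. This holds even if it chooses the nonnegative diagonal matrices $W$ adaptively and receives exact answers. In the same model we prove the same tight bound for estimating leverage scores, and a tight bound for D-optimal design when $m\ge n/\epsilon^2$.

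## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n$, and let $P=\{x\in\mathbb R^n:\|Ax\|_\infty\le1\}$. Among the ellipsoids inside $P$ there is a unique one of largest volume. This is the John Ellipsoid $Q^*$, and it satisfies $P\subseteq\sqrt n\,Q^*$ [Joh48]. It is a standard tool for rounding a polytope before sampling or optimizing over it. The dual problem is D-optimal design in statistics [KW60, Tod16].

Cohen, Cousins, Lee and Yang [CCLY19] reduced the approximation of $Q^*$ to $O(\epsilon^{-2}\log(m/\delta))$ linear systems $A^\top WAx=b$ with $W$ diagonal. Any solver suited to $A$ can be plugged in. They called their algorithm near optimal because the best known way to check its output, estimating leverage scores by random projection [SS11], uses about as many systems.

That argument compares two upper bounds. It leaves open whether leverage scores can be estimated with fewer systems, and whether good weights can be found faster than they can be checked. Neither possibility is far-fetched. The cost of estimating the trace of a positive semidefinite matrix drops from $\epsilon^{-2}$ to $\epsilon^{-1}$ matrix-vector products when plain averaging is replaced by a better estimator [MMMW21]. Moreover, a single solve can be worth $\Omega(n)$ products [BHSW20].

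### 1.1 Our Contribution

We rule out both possibilities. A *query* is a product $Ax$ or $A^\top z$, or an exact solve $(A^\top WA)^{-1}b$ for any nonnegative diagonal $W$. Algorithms may be adaptive and randomized, and all other computation is free. As in [CCLY19], an ellipsoid is represented by its vector of row weights. Throughout this section $m\ge2n$, $n$ is sufficiently large, $\epsilon$ is below a small constant, and the failure probability is $\delta\le1/3$.

**Theorem 1.1 (Informal).** *Computing $(1+\epsilon)$-approximate John weights has query complexity*
$$\Theta\big(\min\{n,\ \epsilon^{-2}\log(m/\delta)\}\big).$$
*Estimating all leverage scores of $A$ to relative error $\epsilon$ has the same query complexity.*

So for each problem one of two methods is optimal up to a constant factor. One is to read $A$ with $n$ products. The other is the algorithm of [CCLY19] or of [SS11], respectively.

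Approximate John weights give both a large inscribed ellipsoid and a good design. Each of these weaker goals accounts for one part of $\log(m/\delta)=\log(n/\delta)+\log(m/n)$.

**Theorem 1.2 (Informal).**

1. *Finding weights whose ellipsoid lies in $P$ and has volume at least $e^{-\epsilon n/2}\operatorname{vol}(Q^*)$ takes $\Omega(\min\{n,\epsilon^{-2}\log(n/\delta)\})$ queries. This is tight for $m\le n^{O(1)}$.*
2. *The same lower bound holds for estimating $\ell_p$ Lewis weights to relative error $\epsilon$, for each fixed $0<p<\infty$, with constants depending on $p$.*
3. *If $m\ge n/\epsilon^2$, finding a design whose determinant is within $e^{-\epsilon n}$ of optimal, with probability $2/3$, has query complexity $\Theta(\min\{n,\epsilon^{-2}\log(m/n)\})$.*

The main tool is an exact description of what weighted solves reveal about a Gaussian matrix. After $k$ products, the unexplored part of such a matrix is still Gaussian. After $k$ solves this is false, because each answer depends on the whole matrix. We show that each solve multiplies the posterior density by a Gram determinant or its square root, when it changes the density at all. Along rank-one perturbations with a fixed left factor, a Gram determinant is a sum of squares of affine functions. It follows that the posterior is a mixture of laws in which a typical row still has an exactly Gaussian component in all but $2k$ dimensions (Lemma 3.2). We use this component to push one constraint into the algorithm's ellipsoid without changing any answer.

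These are bounds on black-box reductions over all real matrices. They do not bound the running time of algorithms that inspect the entries of $A$, and they do not cover special classes such as graphs. The matching upper bounds come from earlier work.

### 1.2 Related Works

Classical algorithms for the John Ellipsoid are surveyed in [Tod16]. The iteration of [CCLY19] was made cheaper in [SYYZ22, WY24] by sampling rows and by fast matrix multiplication. These methods read the matrix, so they lie outside our model. Woodruff and Yasuda [WY24] ask for the optimal running time.

Another line of work counts calls to an oracle that returns all leverage scores at once, for the John Ellipsoid [LYJ+26] and for Lewis weights [CP15, GSZ26, Pad26]. Theorem 1.1 gives the number of queries that one $\epsilon$-accurate call costs.

Lower bounds are known for many problems when only products are allowed. Examples are eigenvectors [SER18], regression and linear systems [BHSW20, DEM26], and matrix games [KS24]. The closest result we know is the adaptive lower bound of [ACK+24] for approximating a matrix on a fixed sparsity pattern, such as its diagonal. None of these bounds allows reweighted solves.

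The Johnson–Lindenstrauss lemma is optimal as an embedding theorem [LN17], but this does not constrain adaptive algorithms. Conditional running-time lower bounds for accurate leverage scores appear in [MNS+18, DKS23]. We know of no earlier lower bound on the number of weighted solves for the problems studied here.

Some ingredients of our proofs are borrowed. Conditioning a Gaussian matrix on past products is the method of [SER18, BHSW20]. The determinant in our posterior arises as in the Kac–Rice formula [AW09]. Lemma 3.7 bounds a sum over bases by the entropies of its marginals, as in [AOV18]. The last step of Lemma C.1 is a selection-bias bound in the style of [RZ16].

#### 1.2.1 Relation with [CCLY19]

We take the cost measure and the notion of approximation from [CCLY19], and their sketched algorithm gives our upper bounds for John weights and designs. Their iteration also appears inside the lower bound. We use it, with a contraction argument like that of [CP15], to locate the John weights of the hard instance.

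## 2 Problem Formulation

Let $a_i^\top$ be the rows of $A$. For $w\in\mathbb R^m_{\ge0}$ put $W=\operatorname{diag}(w)$ and $M(w)=A^\top WA$. When $M(w)$ is nonsingular, define
$$\sigma_i(w)=a_i^\top M(w)^{-1}a_i,\qquad \tau_i(w)=w_i\sigma_i(w),\qquad Q_w=\{x:x^\top M(w)x\le1\}.$$
Every condition on $\sigma(w)$ or $\tau(w)$ below includes the requirement that $M(w)$ is nonsingular. The *leverage scores* $\tau_i(w)$ form the diagonal of the orthogonal projection onto the range of $W^{1/2}A$. They lie in $[0,1]$ and sum to $n$. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$, and $y_+=\max\{y,0\}$.

We have $Q_w\subseteq P$ exactly when $\max_i\sigma_i(w)\le1$. The John Ellipsoid is $Q_{w^*}$, where $w^*\ge0$ is any vector with $\sum_iw_i^*=n$ and $\max_i\sigma_i(w^*)\le1$. Such a vector maximizes $\det M(w)$ subject to $\sum_i w_i=n$, and $\sigma_i(w^*)=1$ on its support [Tod16]. Put $M^*=M(w^*)$.

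The $\ell_p$ *Lewis weights* $\bar w$ are zero on zero rows. On the other rows they are the unique positive solution of $\bar w=\tau(\bar w^{1-2/p})$ [CP15].

**Definition 2.1 (Queries).** The algorithm knows $m$ and $n$. A query returns one of $Ax$, $A^\top z$ or $M(w)^{-1}b$, for vectors $x,z,b$ and $w\ge0$ chosen by the algorithm. If $M(w)$ is singular, the oracle says so. Each query, and the output, is a measurable function of a random seed and the earlier answers. The cost is the worst-case number of queries. The algorithm must succeed with probability at least $1-\delta$ on every $A$ of rank $n$.

**Definition 2.2 (Problems).**

- **John:** find $w\ge0$ with $\sum_iw_i=n$ and $\max_i\sigma_i(w)\le1+\epsilon$.
- **Inscribed:** find $w\ge0$ with $\max_i\sigma_i(w)\le1$ and $\det M(w)\le e^{\epsilon n}\det M^*$.
- **Design:** find $w\ge0$ with $\sum_iw_i=n$ and $\det M(w)\ge e^{-\epsilon n}\det M^*$.
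- **Lewis$_p$:** find $\hat w$ with $e^{-\epsilon}\bar w_i\le\hat w_i\le e^{\epsilon}\bar w_i$ for all $i$. We call the case $p=2$ **Leverage**.

The first problem is Definition 2.2 of [CCLY19]. The next inequality, which goes back to Ball [Bal89], relates it to the second and third.

**Lemma 2.3 (Volume gap).** *If $M(w)$ is nonsingular, then*
$$\log\det M^*-\log\det M(w)\le\sum_{i:\,w_i^*>0}w_i^*\log\sigma_i(w).$$
*If $w$ solves John, then $w$ solves Design and $(1+\epsilon)w$ solves Inscribed.*

*Proof.* Change coordinates so that $M^*=I$. Then $\|a_i\|=1$ on the support of $w^*$. The left side equals $\operatorname{Tr}\log(M(w)^{-1})=\sum_iw_i^*a_i^\top\log(M(w)^{-1})a_i$. Apply Jensen's inequality to each term. The claim about Design follows at once. The claim about Inscribed follows from $\det M(w)\le\det M^*$. ∎

**Proposition 2.4 (Upper bounds).** *Let $m\ge2n$ and $\delta\le 1/3$. Each problem can be solved with $n$ queries. John and Leverage can be solved with $O(\epsilon^{-2}\log(m/\delta))$ queries. For $\delta=1/3$, Design can be solved with $O(\epsilon^{-2}\log(m/n))$ queries.*

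*Proof.* The products $Ae_1,\dots,Ae_n$ reveal $A$. Algorithm 2 of [CCLY19], with $T$ iterations and $s$ sketch rows, uses at most $3sT$ queries. Their Theorem 3.6 solves John with $T=O(\epsilon^{-1}\log(m/\delta))$ and $s=O(1/\epsilon)$.

For Leverage, take a standard Gaussian $g$. The $i$-th entry of $A(A^\top A)^{-1}A^\top g$ is $N(0,\tau_i(\mathbf 1))$, so it suffices to average its square over $O(\epsilon^{-2}\log(m/\delta))$ samples [SS11].

For Design, let $w$ be the output of their Algorithm 2 before rescaling. Their Lemma C.5 states that $\mathbb E\log\sigma_i(w)\le\frac1T\log\frac mn+\frac2s$ for even $s$. The sketches are unbiased, so $\mathbb E\sum_iw_i=n$. Rescaling to total weight $n$ adds $n\log(\sum_iw_i/n)$ to the gap in Lemma 2.3, and this term has nonpositive mean. The final gap is therefore nonnegative, with mean at most $n(\frac1T\log\frac mn+\frac2s)$. Apply Markov's inequality. ∎

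## 3 Main Lower Bound

**Theorem 3.1 (Main Result).** *There are constants $\epsilon_0,n_0>0$ such that the following hold in the model of Definition 2.1, for $n\ge n_0$, $m\ge2n$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/3$.*

*(a) Inscribed and Leverage need $\Omega(\min\{n,\epsilon^{-2}\log(n/\delta)\})$ queries. So does Lewis$_p$ for $0<p<\infty$, with all constants depending on $p$.*

*(b) If $m\ge n/\epsilon^2$, then Design and Leverage need $\Omega(\min\{n,\epsilon^{-2}\log(m/n)\})$ queries.*

*(c) John and Leverage have query complexity $\Theta(\min\{n,\epsilon^{-2}\log(m/\delta)\})$.*

Part (c) follows from (a), (b), Lemma 2.3 and Proposition 2.4. Indeed, the bound equals $n$ at $\epsilon=n^{-1/2}$, so we may assume $\epsilon\ge n^{-1/2}$. If $m\le n^2$, part (a) suffices. Otherwise $m\ge n/\epsilon^2$, and we take the larger of the bounds in (a) and (b). We prove (a) here and (b) in Appendix C.

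For $h\ge d$, let $\mathcal D(N,h,d)$ be the law of a block diagonal matrix with $N$ independent $h\times d$ standard Gaussian blocks. A query to such a matrix splits into one query to each block. When we discuss one block $G$, the vectors $w,b$ and the matrix $W$ are restricted to it.

The *transcript* consists of the random seed and the answer in every block. Whenever a solve in a block $G$ returns $x$, the transcript also includes $Gx$. Thus it determines everything the algorithm sees. The following key lemma is proved in Appendix B.

**Lemma 3.2 (Gaussian slices).** *Run an algorithm with $k<d/2$ queries on $A\sim\mathcal D(N,h,d)$. Given almost any transcript, the blocks are independent. For each block $G$, the transcript determines a subspace $Z\subseteq\mathbb R^h$ with $\dim Z\le k$ and the following property. For every unit vector $v\perp Z$, the conditional law of $G$ is a mixture of laws of the form*
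$$G_0+vg^\top,$$
*where $G_0$ is a fixed matrix and $g$ is a standard Gaussian vector on a fixed subspace $F\subseteq\mathbb R^d$ with $\dim F\ge d-2k$.*

We call each law in this mixture a *slice*. From the lemma we will deduce that few queries cannot give reliable, tight overestimates of leverage scores, even under a reweighting that the algorithm chooses. One exception is unavoidable: weights supported on a basis make every score $0$ or $1$. We measure the distance from this case by
$$V(w)=\sum_i\tau_i(w)(1-\tau_i(w)).$$

**Theorem 3.3 (Tight overestimates fail).** *For each $\gamma\in(0,1/4]$ there are $c,C>0$ with the following property. Let $3\mid d$, $n=Nd$, $d\ge C\log(2n)$ and $0<\epsilon\le c$. Suppose an algorithm makes $k\le cd$ queries to $A\sim\mathcal D(N,4d/3,d)$ and outputs vectors $w\ge0$ and $t$. Suppose that, with probability at least $1/2$,*
$$\tau(w)\le t,\qquad\sum_it_i\le(1+\epsilon)n,\qquad V(w)\ge4\gamma n.\tag{1}$$
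*Then*
$$\Pr[\tau_i(w)>t_i\text{ for some }i]\ge c\,\epsilon n\,e^{-C\epsilon^2d}.$$

Fix $\gamma$ and put $r=\lceil(1-\gamma)d\rceil$. We first record three properties of the blocks. They are proved in Appendix A.

**Lemma 3.4 (Typical blocks).** *There are $c_0\in(0,1)$ and $C$, depending on $\gamma$, such that if $d\ge C\log(2n)$, then with probability at least $0.9$ every block $G$ satisfies:*

- *(T1) $\|G\|\le4\sqrt d$.*
- *(T2) For every set $S$ of $r$ rows, all $r$ singular values of $G_S$ are at least $c_0\sqrt d$.*
- *(T3) Every row has $|\log(\frac43\tau_i(\mathbf 1))|\le0.01$.*

Put $\kappa=\gamma c_0^2/32$. In a given block, let $S$ be a set of $r$ rows of largest weight, and let $\lambda$ be the smallest weight in $S$. Call a row $i$ of that block *medium* if $\lambda>0$ and $\kappa\lambda\le w_i\le\lambda/\kappa$.

**Lemma 3.5 (Medium rows).** *If a block satisfies (T1) and (T2), and $M=G^\top WG$ is nonsingular, then its rows that are not medium contribute at most $2\gamma d$ to $V(w)$.*

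*Proof.* Nonsingularity gives $\lambda>0$. If $w_i>\lambda/\kappa$, then $i\in S$. By (T2) there is $x$ with $G_Sx=e_i$ and $\|x\|\le1/(c_0\sqrt d)$. By (T1), $x^\top Mx\le w_i+16\lambda/c_0^2$. Since $\tau_i\ge w_i/(x^\top Mx)$, we get $1-\tau_i\le16\kappa/c_0^2=\gamma/2$. These rows contribute at most $\gamma d/2$.

Let $M'$ be the part of $M$ that comes from rows with $w_i<\kappa\lambda$. Their total leverage is $\operatorname{Tr}(M^{-1}M')$. We have $M'\preceq M$ and $M'\preceq16\kappa\lambda d\,I$. By (T2), $M$ has $r$ eigenvalues of size at least $c_0^2\lambda d$. In an eigenbasis of $M$, the trace is therefore at most $(d-r)+16\kappa r/c_0^2\le3\gamma d/2$. ∎

Lemma 3.2 only lets us perturb a block along directions $v\perp Z$. For a medium row $i$ we choose such a direction close to $e_i$. Let
$$\alpha_i=\min\{y^\top(I+W/\lambda)y:\ e_i-y\perp Z\},$$
and put $v=e_i-y$ for the minimizer $y$. Call row $i$ *free* if it is medium and $\alpha_i\le\kappa\gamma/4$. Both $v$ and the property of being free are determined by the transcript. For a free row,
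$$\tfrac12\le\|v\|\le2,\qquad\|W^{1/2}(v-e_i)\|^2\le\gamma w_i/4.\tag{2}$$

Solving the least squares problem shows that $\alpha_i/(1+w_i/\lambda)$ is the $i$-th diagonal entry of the projection onto $(I+W/\lambda)^{-1/2}Z$. So the $\alpha_i$ of the medium rows of a block sum to at most $2k/\kappa$. Hence
$$\text{each block has at most }8k/(\kappa^2\gamma)\text{ medium rows that are not free.}\tag{3}$$

**Lemma 3.6 (Pushing one row).** *Let $d\ge8/\gamma$, $k\le\gamma d/8$, $0<s\le1/8$ and $c_1=\kappa\gamma^3/2000$. Fix a transcript, a free row $i$, and a slice in the direction $v/\|v\|$. There is a subspace $F'\subseteq F$ with the following property. Let $G$ be any matrix in the slice that satisfies (T1) and $\tau_i\le1-\gamma$, and let $\xi\sim N(0,s\Pi_{F'})$. With probability at least $1/4$, the leverage scores $\tau'$ of $W^{1/2}(G+v\xi^\top)$ satisfy*
$$\tau_i'\ge\tau_i+c_1s,\qquad\sum_j(\tau_j'-\tau_j)_+\le1.$$

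*Proof.* We may assume that such a $G$ exists. Scale $w$ so that $w_i=1$, and put $B=W^{1/2}G$ and $\tilde v=W^{1/2}v$. The distance from $e_i$ to the range of $B$ is $\sqrt{1-\tau_i}\ge\sqrt\gamma$. By (2), the distance from $\tilde v$ to this range is at least $\sqrt\gamma/2$. So $U=\operatorname{range}(B)+\mathbb R\tilde v$ has dimension $d+1$.

For $\xi\in\mathbb R^d$, let $\nu(\xi)$ be the unique vector in $U$ with $\tilde v^\top\nu=1$ and $B^\top\nu=-\xi$. The matrix $B+\tilde v\xi^\top$ has rank $d$, and its range is the hyperplane of $U$ orthogonal to $\nu(\xi)$. Thus, for every row $j$,
$$\tau_j'=\|\Pi_Ue_j\|^2-\frac{\nu_j(\xi)^2}{\|\nu(\xi)\|^2}.\tag{4}$$
In particular $\tau_j'-\tau_j\le\nu_j(0)^2/\|\nu(0)\|^2$, which gives the second claim. We also have
$$\|\nu(0)\|^2=\operatorname{dist}(\tilde v,\operatorname{range}B)^{-2}\le\frac4\gamma,\qquad \frac{\nu_i(0)^2}{\|\nu(0)\|^2}=\|\Pi_Ue_i\|^2-\tau_i\ge\frac{3\gamma}4,\tag{5}$$
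where the last step uses $\|\Pi_Ue_i\|^2\ge1-\gamma/4$, a consequence of (2).

Write $\nu(\xi)=\nu(0)+\Lambda\xi$. The vector $\Lambda\xi\in U$ is determined by $\tilde v^\top\Lambda\xi=0$ and $B^\top\Lambda\xi=-\xi$. Neither $U$ nor this solution changes when $B$ is replaced by $B+\tilde v\xi_0^\top$. So $\Lambda$ depends only on the slice. Define
$$F'=\{\xi\in F:(\Lambda\xi)_i=0\}.$$

Let $H=\ker G_S$. Rows outside $S$ have weight at most $\lambda\le1/\kappa$, so $\|Bx\|^2\le16d/\kappa$ for unit vectors $x\in H$. Since $\xi^\top x=-(\Lambda\xi)^\top Bx$,
$$\|\Lambda\xi\|^2\ge\frac{\kappa}{16d}\|\Pi_{H\cap F'}\xi\|^2.$$
Now $\dim(H\cap F')\ge d-r-2k-1\ge\gamma d/4\ge2$. So with probability at least $1/2$ we have $\|\Pi_{H\cap F'}\xi\|^2\ge s\gamma d/8$. This event is symmetric under $\xi\mapsto-\xi$. Hence, with probability at least $1/4$, it holds together with $\nu(0)^\top\Lambda\xi\ge0$. In that case (5) gives
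$$\|\nu(\xi)\|^2\ge(1+\kappa\gamma^2s/512)\,\|\nu(0)\|^2.$$
Since $\nu_i(\xi)=\nu_i(0)$, equations (4) and (5) give $\tau_i'-\tau_i\ge\frac{3\gamma}{8}\cdot\frac{\kappa\gamma^2s}{512}\ge c_1s$. ∎

*Proof of Theorem 3.3.* Let $\mathcal G_i$ be the event that all blocks satisfy (T1), $\tau\le t$, row $i$ is free, and
$$\tau_i\le1-\gamma,\qquad t_i-\tau_i\le\epsilon/\gamma.$$

We first show that many of these events occur. With probability at least $1/4$, both (1) and the conclusion of Lemma 3.4 hold. Then medium rows contribute at least $2\gamma n$ to $V(w)$, by Lemma 3.5. Rows with $\tau_i>1-\gamma$ contribute at most $\gamma n$, and no row contributes more than $1/4$. So at least $4\gamma n$ medium rows have $\tau_i\le1-\gamma$. By (3), at most $\gamma n$ of them are not free, once $c$ is small. By (1), at most $\gamma n$ of them have $t_i-\tau_i>\epsilon/\gamma$. Therefore
$$\sum_i\Pr[\mathcal G_i]\ge\gamma n/2.\tag{6}$$

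Let $\mathcal B_i$ be the event that $\tau_i\ge t_i+\epsilon$ and $\sum_j(\tau_j-t_j)_+\le1$. Put $s=2\epsilon/(\gamma c_1)$, which is at most $1/8$ when $c$ is small. Condition on a transcript in which $i$ is free, on the other blocks, and on a slice. This fixes $w$ and $t$.

Draw $G$ from the slice and add an independent $v\xi^\top$ as in Lemma 3.6. If $G\in\mathcal G_i$, the result lies in $\mathcal B_i$ with probability at least $1/4$. The law of the result is the same slice, with the variance on $F'$ raised from $1$ to $1+s\|v\|^2\le1+4s$. By Lemma A.1, within the slice,
$$\Pr[\mathcal B_i]\ge e^{-16s^2d}\,(\Pr[\mathcal G_i]/4)^2.$$
This is trivial for transcripts in which $i$ is not free. By Jensen's inequality it therefore holds without the conditioning.

At most $1/\epsilon$ of the events $\mathcal B_i$ can occur together, and each implies that some $\tau_i>t_i$. There are $4n/3$ rows. So (6) and the Cauchy–Schwarz inequality give
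$$\Pr[\exists i:\tau_i>t_i]\ \ge\ \epsilon\sum_i\Pr[\mathcal B_i]\ \ge\ \epsilon\,e^{-16s^2d}\,\frac{(\gamma n/8)^2}{4n/3}.\qquad∎$$

To apply Theorem 3.3 we must check that a large inscribed ellipsoid satisfies (1).

**Lemma 3.7 (Large ellipsoids have fractional scores).** *Let $A$ have $4n/3$ rows and satisfy (T3). Let $w$ solve Inscribed with $\epsilon\le0.005$, and put $t_i=\min\{w_i,1\}$. Then $\sum_it_i\le(1+1.5\epsilon)n$ and $V(w)\ge n/60$.*

*Proof.* We first locate $w^*$. Consider the box of vectors $u$ with $|\log(\frac43u_i)|\le0.05$ for all $i$. On this box, $\tau_i(u)\ge e^{-0.1}\tau_i(\mathbf 1)\ge2/3$. Let $\Pi$ be the projection with diagonal $\tau(u)$. Then
$$\frac{\partial\log\tau_i}{\partial\log u_j}=\mathbf 1_{i=j}-\frac{\Pi_{ij}^2}{\tau_i}.$$
The absolute values in row $i$ sum to $2(1-\tau_i)\le2/3$. So $\log u\mapsto\log\tau(u)$ contracts the $\ell_\infty$ distance by a factor $2/3$. It moves the center of the box by at most $0.01$, so it maps the box into itself. Its fixed point has $\sigma_i=1$ for all $i$. Thus we may take $w_i^*\ge2/3$ for all $i$.

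Now write $\sigma_i=\sigma_i(w)\le1$ and $\tau_i=\tau_i(w)$. Lemma 2.3 gives
$$\sum_i\log(1/\sigma_i)\le1.5\epsilon n.\tag{7}$$
Since $\tau_i\ge t_i\sigma_i$, we have $t_i-\tau_i\le1-\sigma_i\le\log(1/\sigma_i)$. This proves the first claim.

Draw a set $T$ of $n$ rows with probability $\det(A_T)^2\prod_{i\in T}w_i/\det M(w)$. By Cauchy–Binet this is a probability distribution, and row $i$ is chosen with probability $\tau_i$. Its entropy is at most the sum of the binary entropies of the $\tau_i$. Rearranging, and using $w_i/\tau_i=1/\sigma_i$, gives
$$\log\det M(w)\le\max_T\log\det(A_T)^2+\sum_i\tau_i\log\frac1{\sigma_i}+\sum_i(1-\tau_i)\log\frac1{1-\tau_i}.\tag{8}$$

Let $\Pi^0$ project onto the range of $A$. Complementary minors of an orthogonal matrix have equal absolute value. Together with Hadamard's inequality and (T3), this gives
$$\frac{\det(A_T)^2}{\det(A^\top A)}=\det\big((I-\Pi^0)_{T^c,T^c}\big)\le0.26^{n/3}.$$
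On the other hand, $\operatorname{Tr}(M(w)^{-1}\frac34A^\top A)=\frac34\sum_i\sigma_i\le n$. By the AM–GM inequality, $\det M(w)\ge(3/4)^n\det(A^\top A)$.

Since $\frac13\log\frac1{0.26}-\log\frac43>0.16$, inequalities (7) and (8) show that the last sum in (8) is at least $0.15n$. Finally, $y\log(1/y)\le\sqrt{y(1-y)}$ on $[0,1]$. So $0.15n\le\sqrt{(4n/3)V(w)}$, which gives $V(w)\ge n/60$. ∎

*Proof of Theorem 3.1(a).* As before, assume $\epsilon\ge n^{-1/2}$. For a multiple $d\le n$ of $3$, put $N=\lfloor n/d\rfloor$ and $n'=Nd\ge n/2$. Draw $A'\sim\mathcal D(N,4d/3,d)$. Let $A$ be the direct sum of $A'$ and $I_{n-n'}$, followed by zero rows. One query to $A'$ simulates one query to $A$. We turn the algorithm's output into a pair $(w,t)$ for $A'$.

*Inscribed.* Restrict $w$ to $A'$ and put $t_i=\min\{w_i,1\}$. A correct output has weight at least $1$ on each identity row. So its restriction solves Inscribed for $A'$ with accuracy $2\epsilon$, and $\tau(w)\le t$. Under (T3), Lemma 3.7 gives $\sum_it_i\le(1+3\epsilon)n'$ and $V(w)\ge n'/60$.

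*Lewis$_p$.* Put $\beta=|1-2/p|$, $w=\hat w^{1-2/p}$ and $t=e^{(2\beta+1)\epsilon}\hat w$. (If some estimate on $A'$ is not positive, the output is wrong and we choose any pair.) For a correct output, $\tau(w)$ is within a factor $e^{2\beta\epsilon}$ of $\bar w$. So $\tau(w)\le t$ and $\sum_it_i\le e^{(2\beta+2)\epsilon}n'$.

We also need a lower bound on $\bar w$. If $p\ge2$, then $M(\bar w^{1-2/p})\preceq M(\mathbf 1)$, so $\bar w_i^{2/p}\ge\tau_i(\mathbf 1)$ for every $i$. If $p<2$ and $i$ minimizes $\bar w_i$, then $M(\bar w^{1-2/p})\preceq\bar w_i^{1-2/p}M(\mathbf 1)$, so $\bar w_i\ge\tau_i(\mathbf 1)$. Under (T3), every $\tau_i(w)$ is therefore at least some $c_p>0$. Hence $V(w)\ge c_p\sum_i(1-\tau_i)=c_pn'/3$.

In both cases a correct output implies $\tau(w)\le t$. Together with (T3), it implies (1) for $A'$, with a constant $\gamma$ and accuracy $\epsilon'=C'\epsilon$ for a constant $C'\ge1$. Take $c,C$ from Theorem 3.3, with $C$ also large enough for Lemma 3.4. Let $d$ be the largest multiple of $3$ not exceeding
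$$\min\Big\{n,\ \frac{\log(n/\delta)}{4C\epsilon'^2}\Big\}.$$
For small $\epsilon_0$ and large $n_0$ we have $\epsilon'\le c$ and $d\ge C\log(2n)$. So (1) holds with probability at least $2/3-0.1>1/2$.

If the algorithm made at most $cd$ queries, it would fail with probability at least
$$c\,\epsilon'n'(\delta/n)^{1/4}\ge\tfrac c2(n\delta)^{1/4}>\delta.$$
This is a contradiction, so it makes more than $cd$ queries. ∎

## A Preliminaries

### A.1 Gaussian Vectors

We use the standard bounds $\Pr[\chi_l^2\ge l]\ge1/4$ for $l\ge1$ and $\Pr[\chi_l^2\ge l/2]\ge1/2$ for $l\ge2$.

**Lemma A.1 (Raising the variance).** *Let $g$ be a standard Gaussian vector. Let $g'$ have the same law, except that its variance is $1+s$ on a subspace of dimension $l$, where $0\le s\le1/2$. For every measurable set $\mathcal B$,*
$$\Pr[g\in\mathcal B]\ge e^{-s^2l}\Pr[g'\in\mathcal B]^2.$$
*In particular, $\Pr[\chi_l^2\ge(1+s)l]\ge e^{-s^2l}/16$.*

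*Proof.* The likelihood ratio has second moment $(1-s^2)^{-l/2}\le e^{s^2l}$ under the law of $g$. Apply the Cauchy–Schwarz inequality. ∎

Let $Y=\|\mu+bg\|^2$, where $|b|\le1$ and $g$ is standard Gaussian on a subspace of dimension $l$. This is a shifted and scaled noncentral $\chi^2$ variable, so all its cumulants are nonnegative. For $0<\beta\le1/4$ we have
$$\log\mathbb Ee^{\beta Y}\ge\beta\,\mathbb EY+\beta^2b^4l,\qquad\operatorname{Var}Y\le2l+4\|\mu\|^2,\qquad \log\mathbb Ee^{\beta(\chi_d^2-d)}\le\beta^2d(1+4\beta).\tag{9}$$

### A.2 Gaussian Matrices

Let $G$ be an $h\times d$ standard Gaussian matrix with $h>d$. Its singular values lie within $2\sqrt d$ of $\sqrt h$, except with probability $2e^{-d/2}$ [DS01]. The determinant $\det(G^\top G)$ is distributed as a product of independent variables $\chi_j^2$, $h-d<j\le h$. Each leverage score is distributed as $\chi_d^2/(\chi_d^2+\chi_{h-d}^2)$, with the two variables independent.

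*Proof of Lemma 3.4.* By these facts and $\chi^2$ tail bounds, a block violates (T1) or (T3) with probability $e^{-\Omega(d)}$.

For (T2), take a $(c_0/4)$-net of the unit sphere in $\mathbb R^r$ with at most $(12/c_0)^r$ points. If (T1) holds and (T2) fails, then $\|G_S^\top y\|\le2c_0\sqrt d$ for some $S$ and some $y$ in the net. For fixed $S$ and $y$, the vector $G_S^\top y$ is standard Gaussian in $\mathbb R^d$. So this has probability at most $(4c_0)^d$. There are at most $4^d$ sets $S$, and $d-r\ge\gamma d/2$ for large $d$. The total probability is at most $(192\,c_0^{\gamma/2})^d$, which is at most $e^{-d}$ for small $c_0$. A union bound over the at most $n$ blocks finishes the proof. ∎

## B Proof of Lemma 3.2

We first compute the posterior exactly. Call a function of $G$ a *factor* if it has the form $\det(Y^\top G^\top WGY)^{\chi}$, where $Y$ is a fixed matrix, $W\succeq0$ is a fixed diagonal matrix, and $\chi\in\{1/2,1\}$.

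**Lemma B.1 (Posterior).** *After $k<d$ queries, given almost any transcript, the blocks are independent. For each block $G$ there are subspaces $X\subseteq\mathbb R^d$ and $Z\subseteq\mathbb R^h$ of dimension at most $k$ such that $G$ lies in a known translate $\mathcal F$ of*
$$\mathcal E=\{E\in\mathbb R^{h\times d}:EX=0,\ E^\top Z=0\}.$$
*The density of $G$ on $\mathcal F$ is proportional to $e^{-\|G\|_F^2/2}$ times a product of at most $k$ factors.*

*Proof.* We use induction on $k$. Given the past, the next query is fixed, and its answer in a block depends only on that block. So independence is preserved, and we may treat one block.

A product $Gx$ or $G^\top z$ is a linear function of $G$. Conditioning on it restricts the density to a fiber, and we add $x$ to $X$ or $z$ to $Z$.

Now consider a solve $(w,b)$, and put $D=W^{1/2}$. If the polynomial $\det(G^\top WG)$ vanishes on all of $\mathcal F$, the answer carries no information. Otherwise it is nonzero almost everywhere. Let $x$ be the answer, and put $y=DGx$ and $z=Dy$. The pair $u=(y,x)$ solves
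$$K(G)\,u=\begin{pmatrix}0\\b\end{pmatrix},\qquad K(G)=\begin{pmatrix}-I&DG\\G^\top D&0\end{pmatrix},\qquad|\det K(G)|=\det(G^\top WG).$$
We condition first on $u$ and then on $Gx$.

Put $x'=\Pi_{X^\perp}x$ and $z'=\Pi_{Z^\perp}z$. For $E\in\mathcal E$,
$$K(G+E)u=K(G)u+T_uE,\qquad\text{where } T_uE=(DEx',\,E^\top z').$$
So the fiber of the map $G\mapsto u$ through $G$ is $G+\ker T_u$, apart from a null subset on which $K$ is singular. The derivative of this map is $-K(G)^{-1}T_u$.

The map is rational. Hence, on an open subset of $\mathcal F$ of full measure, $T_u$ has constant rank, and each of $x',z'$ is either always zero or never zero. The image of this subset is a countable union of submanifolds. By the coarea formula [Fed69, 3.2.22], the conditional density on a fiber is proportional to the old density divided by the product of the nonzero singular values of the derivative.

Let $R$ be the range of $T_u$. Write $\operatorname{vol}(K^{-1}|R)$ for the ratio by which $K^{-1}$ scales $\dim R$-dimensional volume on $R$. Since $T_u$ is constant on the fiber, the old density is multiplied by $1/\operatorname{vol}(K(G)^{-1}|R)$, up to normalization. If $R=0$, as happens when $x'=z'=0$, no factor appears. Three cases remain.

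*Case 1: $x'\ne0$ and $z'\ne0$.* Jacobi's identity for complementary minors, applied to $K^2$, gives
$$\operatorname{vol}(K^{-1}|R)=\operatorname{vol}(K|R^\perp)/|\det K|.$$
We claim that the restriction of $K(G)$ to $R^\perp$ is constant on the fiber. Take $(\zeta,\xi)\in R^\perp$, and put $\zeta'=\Pi_{Z^\perp}D\zeta$ and $\xi'=\Pi_{X^\perp}\xi$. Orthogonality to every $T_uE$ means that $\zeta'x'^\top+z'\xi'^\top=0$. So $(\zeta',\xi')=a(z',-x')$ for a scalar $a$. For $E\in\ker T_u$,
$$\big(K(G+E)-K(G)\big)(\zeta,\xi)=(DE\xi',\,E^\top\zeta')=a(-DEx',\,E^\top z')=0.$$
This proves the claim. The density is therefore multiplied by the factor $\det(G^\top WG)$.

*Case 2: $x'\equiv0$ and $z'\ne0$.* Pick $0\ne\xi\perp X$ and differentiate in the direction $E=z'\xi^\top$. The derivative of $\xi^\top x$ is $-\|z'\|^2\xi^\top(G^\top WG)^{-1}\xi\ne0$. This contradicts $x'\equiv0$, so the case does not occur.

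*Case 3: $x'\ne0$ and $z'\equiv0$.* Here $R=R_0\times\{0\}$ with $R_0=D(Z^\perp)$. The condition $z'\equiv0$ says that $y\perp R_0$ identically. Let $\Pi$ project onto the range of $DG$. For $\zeta\in R_0$,
$$K^{-1}(\zeta,0)=\big(-(I-\Pi)\zeta,\ (G^\top WG)^{-1}G^\top D\zeta\big).$$
This vector is a directional derivative of $u$, so its first component is orthogonal to $R_0$. Thus $\zeta^\top(I-\Pi)\zeta=0$, and hence $R_0\subseteq\operatorname{range}(DG)$.

It follows that $K^{-1}$ acts on $R$ as the inverse of the bijection $DG:\mathcal Y\to R_0$, where $\mathcal Y=\{\xi:DG\xi\in R_0\}$. The subspace $\mathcal Y$ is the same for all $G\in\mathcal F$, because $DE\xi\in R_0$ for every $E\in\mathcal E$. Let the columns of $Y$ be an orthonormal basis of $\mathcal Y$. The density is multiplied by the factor $\det(Y^\top G^\top WGY)^{1/2}$.

Finally, condition on $Gx$, which is now a linear function of $G$. This cuts $\ker T_u$ down to $\{E\in\mathcal E:Ex=0,\ E^\top z=0\}$. Adding $x$ to $X$ and $z$ to $Z$ completes the induction. ∎

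*Proof of Lemma 3.2.* Take $X$ and $Z$ from Lemma B.1. Write $G=G_1+vg^\top$ with $g=\Pi_{X^\perp}G^\top v$, and condition on $G_1$. We have $v\xi^\top\in\mathcal E$ for every $\xi\perp X$, and $\|G\|_F^2=\|G_1\|_F^2+\|g\|^2$. So the density of $g$ on $X^\perp$ is proportional to $e^{-\|g\|^2/2}$ times at most $k$ factors.

By Cauchy–Binet, the $j$-th factor equals $\|q_j(g)\|^{2\chi_j}$, where $q_j(g)$ lists the maximal minors of $W_j^{1/2}(G_1+vg^\top)Y_j$. The update has rank one and a fixed left vector, so each minor is an affine function of $g$.

For a standard Gaussian vector $\zeta_j$, the quantity $\|q_j(g)\|^{2\chi_j}$ is a constant multiple of $\mathbb E|\zeta_j^\top q_j(g)|^{2\chi_j}$. Hence the law of $g$ is a mixture, over the vectors $\zeta_j$, of laws with density proportional to
$$e^{-\|g\|^2/2}\prod_j|\zeta_j^\top q_j(g)|^{2\chi_j}.$$
Fix one such law. Let $F\subseteq X^\perp$ be the common kernel of the linear parts of the affine functions $\zeta_j^\top q_j$. Then $\dim F\ge d-2k$, and the product does not depend on $\Pi_Fg$. So $\Pi_Fg$ is standard Gaussian on $F$ and independent of $g-\Pi_Fg$. Conditioning on the latter gives a slice. ∎

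## C Lower Bound for Tall Matrices

In this section we prove Theorem 3.1(b). A good design for a tall Gaussian matrix must use unusually long rows. We show that few queries cannot find them.

Let $A\sim\mathcal D(N,h,d)$ and $n=Nd$. Put
$$L=\log(h/d),\qquad\eta=\sqrt{L/d},\qquad\rho_i=\|a_i\|^2/d,\qquad\theta=10^{-4}.$$
Assume throughout that $L\ge\theta^{-2}$ and $\eta\le\theta^3$.

### C.1 Long Rows Are Hard to Find

**Lemma C.1 (Selection).** *If an algorithm makes $k\le\theta^2d$ queries and outputs $u\in[0,1]^{Nh}$ with $\sum_iu_i\le n$, then*
$$\mathbb E\sum_iu_i(\rho_i-1)_+\le23\,\theta\eta n.$$

*Proof.* Fix a row $i$, and put $\alpha_i=\|\Pi_Ze_i\|^2$. These numbers sum to at most $k$ in each block. Choose a unit vector $v\perp Z$ with $v_i^2=1-\alpha_i$, and apply Lemma 3.2. Within a slice, $a_i=\mu+v_ig$. Write $\mathbb E'$ for expectation within the slice, and put $R_i=\mathbb E'\|a_i\|^2-d$.

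Let $\beta=\eta/\theta\le1/4$. Since $v_i^4\dim F\ge d-2k-2\alpha_id$, the first bound in (9) gives
$$\log\mathbb E'e^{\beta(\|a_i\|^2-d)}\ge\beta R_i+\beta^2(d-2k-2\alpha_id).$$
Without the conditioning, $\|a_i\|^2$ has law $\chi_d^2$. Put $\Delta_i=2k+2\alpha_id+4\beta d$. Exponentiating, averaging over transcripts and slices, and using the last bound in (9), we get $\mathbb E\exp(\beta R_i-\beta^2\Delta_i)\le1$. So $Y_i=\beta(R_i)_+-\beta^2\Delta_i$ satisfies $\mathbb Ee^{Y_i}\le2$.

We have $u_iY_i\le u_iL+e^{Y_i-L}$, and there are $ne^L$ rows. Hence $\sum_i\mathbb Eu_iY_i\le n(L+2)$. Also $\sum_iu_i\Delta_i\le n(4k+4\beta d)$. Therefore
$$\sum_i\mathbb E\,u_i(R_i)_+\le n\Big(\frac{L+2}\beta+4\beta k+4\beta^2d\Big)\le10\,\theta\eta nd.$$

By (9), the variance of $\|a_i\|^2$ within a slice is at most $6d+4(R_i)_+$. So $\mathbb E'(\|a_i\|^2-d)_+\le2(R_i)_++3\sqrt d$. The weight $u_i$ is constant on the slice, and $\sqrt d\le\theta\eta d$. Summing over $i$ and dividing by $d$ proves the lemma. ∎

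### C.2 Good Designs Use Long Rows

**Lemma C.2 (Determinants and row lengths).** *For any matrix with $n$ columns, any $d>0$, and any $w\ge0$ with $\sum_iw_i=n$,*
$$\log\det(M(w)/d)\le\sum_i\min\{w_i,1\}\,(\|a_i\|^2/d-1).$$

*Proof.* Let $\phi(y)=y$ on $[0,1]$ and $\phi(y)=1+\log y$ for $y\ge1$. This function is concave, and $1+\log y\le\phi(y)\le y$. The matrix $\Gamma=W^{1/2}AA^\top W^{1/2}/d$ has the same nonzero eigenvalues as $M(w)/d$, and its diagonal entries are $w_i\rho_i$. By Jensen's inequality,
$$n+\log\det(M(w)/d)\le\operatorname{Tr}\phi(\Gamma)\le\sum_i\phi(w_i\rho_i).$$
The tangent line at $w_i$ gives $\phi(w_i\rho_i)\le w_i+\min\{w_i,1\}(\rho_i-1)$. ∎

Put $q=\lfloor e^{L/2}\rfloor$. By Lemma A.1, a row has $\rho_i\ge1+\eta/3$ with probability at least $e^{-L/9}/16$. So, in any fixed group of $q$ rows,
$$\Pr[\text{no row has }\rho_i\ge1+\eta/3]\le\exp(-qe^{-L/9}/16)\le e^{-L}.\tag{10}$$

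**Lemma C.3 (The optimum).** *With probability at least $0.9$,*
$$\log\det(M^*/d)\ge\big(\eta/4-O(e^{-L/2})\big)n.$$

*Proof.* In each block form $qd$ disjoint groups of $q$ rows. Give weight $1/q$ to the longest row of each group, so that the total weight is $n$. Write the chosen rows of a block as $\sqrt{d\rho_j}\,\omega_j$. The $\omega_j$ are independent uniform unit vectors, and they are independent of the $\rho_j$.

Put $\Sigma=\frac1q\sum_j\omega_j\omega_j^\top$ and $\pi_j=\frac1q\omega_j^\top\Sigma^{-1}\omega_j$, so that $\sum_j\pi_j=d$. By Cauchy–Binet, the log-determinant is convex in the logarithms of the weights. Hence
$$\log\det\Big(\frac1q\sum_j\rho_j\omega_j\omega_j^\top\Big)\ge\log\det\Sigma+\sum_j\pi_j\log\rho_j\ge\frac{\eta d}4-\ell,$$
where
$$\ell=-\log\det\Sigma+\sum_j\pi_j(\eta/4-\log\rho_j)_+.$$
Since $\operatorname{Tr}\Sigma=d$, we have $\ell\ge0$. By Markov's inequality, applied to the sum over blocks, it suffices to show that $\mathbb E\ell=O(de^{-L/2})$.

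Let $g_j$ be standard Gaussian vectors with directions $\omega_j$. Then $\Sigma$ is the conditional mean of $\frac1{qd}\sum_jg_jg_j^\top$ given these directions. Use concavity of $\log\det$, the product formula in Section A.2, and the bound $\mathbb E\log\chi_l^2\ge-\log\mathbb E(1/\chi_l^2)=\log(l-2)$. They give
$$\mathbb E\log\det\Sigma\ge d\log\Big(1-\frac{d+1}{qd}\Big)\ge-\frac{4d}q.$$

Next, $(\eta/4-\log\rho_j)_+$ is nonzero with probability at most $e^{-L}$, by (10). Its second moment is $O(1)$, because $\rho_j$ is at least a variable with law $\chi_d^2/d$. By Cauchy–Schwarz, its mean is $O(e^{-L/2})$. ∎

### C.3 Proof of Theorem 3.1(b)

From here on, $m$ and $n$ are the dimensions in the theorem. Fix a large constant $K_0$, and then take $\epsilon_0$ small and $n_0$ large. Define $L$, $d$ and $h$ by
$$e^L=\big\lfloor\min\{m/n,\ e^{\theta^6n}\}\big\rfloor,\qquad d=\min\big\{n,\ \lfloor L/(K_0\epsilon)^2\rfloor\big\},\qquad h=de^L.$$
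Since $m/n\ge\epsilon^{-2}$, we have $L\ge\theta^{-2}$ and $e^{-L/2}\le2\max\{\epsilon,e^{-\theta^6n/2}\}$. We also have $\max\{K_0\epsilon,n^{-1/2}\}\le\eta\le\theta^3$. Hence
$$\epsilon\le\eta/K_0,\qquad e^{-L/2}\le2\eta/K_0.\tag{11}$$
Moreover, $d=\Omega(\min\{n,\epsilon^{-2}\log(m/n)\})$. So it suffices to rule out algorithms with at most $\theta^2d$ queries.

*Design.* Put $N=\lfloor n/d\rfloor$ and $n'=Nd\ge n/2$. Let $A$ be the direct sum of $A'\sim\mathcal D(N,h,d)$ and $\sqrt d\,I_{n-n'}$, followed by zero rows. The added rows do not change $\log\det(M^*/d)$. By Lemma C.3 and (11), with probability more than $1/2$ the output $w$ is correct and
$$\log\det(M(w)/d)\ge\eta n'/5-\epsilon n\ge\eta n'/10.$$
On the rows of $A'$ put $u_i=\frac12\min\{w_i,1\}$, or put $u=0$ if $w$ is not a nonnegative vector of total weight $n$. Then $\sum_iu_i\le n'$. The added rows contribute nothing positive in Lemma C.2. So $\mathbb E\sum_iu_i(\rho_i-1)_+\ge\eta n'/40$, which contradicts Lemma C.1.

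*Leverage.* Use a single $h\times d$ Gaussian block, completed by an identity matrix and zero rows. By Section A.2, with probability at least $0.95$, every row of the block has
$$\tau_i(\mathbf 1)=\big(1\pm O(e^{-L/2})\big)\rho_i\,d/h.$$
Form $d$ disjoint groups of $q$ rows. By (10) and Markov's inequality, with probability at least $0.95$, at least half of the groups contain a row with $\rho_i\ge1+\eta/3$.

Let $u$ indicate the row with the largest estimate in each group. Suppose both events hold and the estimates are correct, which has probability more than $1/2$. By (11), at least $d/2$ selected rows then have $\rho_i\ge1+\eta/4$. So $\mathbb E\sum_iu_i(\rho_i-1)_+\ge\eta d/16$, which contradicts Lemma C.1 with $N=1$. ∎
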